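# Exponential Quantum Speedups from Measuring Log-Concave Quantum Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\colon\mathbb R^d\to\mathbb R$ be strongly convex with condition number $\kappa$. Known quantum algorithms prepare the state with amplitudes proportional to $e^{-f/2}$ using $\widetilde O(\sqrt\kappa\,d)$ queries. We ask how hard it is to reproduce a measurement of this state classically. First, we show that $\exp(\widetilde O(\min\{d,\sqrt{\kappa d}\}))$ classical queries suffice for every measurement. The reason is that the density can be learned from this many ordinary samples. Second, we show that $\exp(\Omega(\min\{d,\sqrt{\kappa d}\}))$ queries are necessary for the measurement of momentum, which needs only a Fourier transform. Log-concave quantum samples therefore give an exponential speedup, already at $\kappa=2$, and momentum is the hardest measurement up to logarithmic factors in the exponent. The same arguments determine the exponent in the sample complexity of learning well-conditioned log-concave densities. For explicit potentials, momentum sampling is at least as hard as factoring.

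## 1 Introduction

Log-concave distributions are the standard family of high-dimensional distributions that can be sampled efficiently. Childs, Li, Liu, Wang and Zhang [6] gave quantum algorithms for sampling them and for estimating their normalizing constants. Both problems also have classical algorithms of polynomial cost, which limits what a quantum computer can gain.

One of the algorithms in [6] produces more than a sample. It prepares the *quantum sample*, the state whose amplitudes are the square roots of the density. For general distributions such states are believed to be far more powerful than classical samples, because estimating their overlaps solves every problem in SZK [2]. This argument gives nothing in the log-concave case. There, the overlap of two quantum samples is a ratio of log-concave normalizing constants, which can be estimated classically [13]. The state is also positive, smooth and unimodal, so one might expect it to be classical for all purposes. This suggests the following question.

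> *How many queries does a classical algorithm need to reproduce a measurement of a log-concave quantum sample?*

We determine the answer up to logarithmic factors in the exponent.

**Formulation.** Let $\mathcal F_{d,\kappa}$ be the set of $1$-strongly convex, $\kappa$-smooth functions $f\colon\mathbb R^d\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=0$. Write
$$\rho_f=e^{-f}/Z_f,\qquad \psi_f=\sqrt{\rho_f}\in L^2(\mathbb R^d),$$
where $Z_f$ is the normalizing constant. The *momentum distribution* of the quantum sample $\psi_f$ is
$$\nu_f=|\widehat\psi_f|^2,\qquad \widehat\psi(p)=(4\pi)^{-d/2}\int e^{-ip\cdot x/2}\psi(x)\,dx .$$
This unitary transform fixes $\sqrt\gamma$, where $\gamma$ is the standard Gaussian density. We study two tasks.

- *Momentum sampling:* output $s$ points whose joint law is within total variation distance $\delta$ of $\nu_f^{\otimes s}$.
- *Learning:* output a classical description of a unit vector $\widetilde\psi$ such that $\|\widetilde\psi-\psi_f\|\le\epsilon$ with probability at least $2/3$. This is density estimation in Hellinger distance.

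A classical query at $x$ returns $f(x)$ and $\nabla f(x)$ exactly. Our lower bounds hold even if it returns $f$ on a small neighborhood of $x$. Quantum algorithms make value and gradient queries in superposition, on real-valued registers as in [6].

**Contributions.** The main result answers the question above.

**Theorem 1.1 (Main sampling result).** *Fix $\delta\in(0,0.99]$. Let $\kappa\ge2$ and $s\ge1$, and let $d$ be sufficiently large. For $f\in\mathcal F_{d,\kappa}$:*

- *momentum sampling can be done with $\widetilde O(s\sqrt\kappa\,d)$ quantum queries;*
- *momentum sampling requires $\exp(\Omega(\min\{d,\sqrt{\kappa ds}\}))$ classical queries;*
- *every fixed measurement of $\psi_f^{\otimes s}$ can be simulated to total variation error $\delta$ with $\exp(\widetilde O(\min\{d,\sqrt{\kappa ds}\}))$ classical queries.*

The first item is immediate from [6, Theorem 3.2], which prepares a state within distance $\epsilon$ of $\psi_f$ using $\widetilde O(\sqrt\kappa\,d)$ queries. The other two items are new. For one sample, the classical cost is $2^{\widetilde\Theta(\sqrt d)}$ at $\kappa=2$ and is $2^{\Omega(d)}$ at $\kappa=d$.

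The classical simulation comes from a purely statistical result.

**Theorem 1.2 (Main learning result).** *Let $\kappa\ge2$ and $0<\epsilon\le1/3$, and let $d$ be sufficiently large. For $f\in\mathcal F_{d,\kappa}$, learning $\psi_f$ to error $\epsilon$*

- *can be done with $\exp(\widetilde O(\min\{d,\sqrt{\kappa d}/\epsilon\}))$ independent samples from $\rho_f$;*
- *requires $\exp(\Omega(\min\{d,\sqrt{\kappa d}/\epsilon\}))$ samples or classical queries.*

The earlier Hellinger upper bounds that we know for this class are those for all log-concave densities, and they are exponential in $d$. The hardness of momentum sampling also persists without an oracle.

**Theorem 1.3 (Explicit potentials).** *Suppose that a randomized polynomial-time algorithm, given a polynomial-time program evaluating $f\in\mathcal F_{d,2}$ and $\nabla f$, samples from $\nu_f$ (with coordinates rounded to integers) to total variation error $0.99$. Then integers can be factored in randomized polynomial time.*

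Table 1 summarizes the query bounds. Appendix A compares them with earlier work.

*Table 1: Query complexities at constant error for $2\le\kappa\le d$.*

| Task | Quantum | Classical |
|---|---|---|
| Position sampling | polynomial [6] | polynomial [9] |
| Normalizing constants, overlaps | polynomial [6] | polynomial [13] |
| Momentum sampling | $\widetilde O(\sqrt\kappa d)$ [6] | $\exp(\widetilde\Theta(\sqrt{\kappa d}))$ (Theorem 1.1) |
| Hardest measurement of $\psi_f$ | $\widetilde O(\sqrt\kappa d)$ [6] | $\exp(\widetilde\Theta(\sqrt{\kappa d}))$ (Theorem 1.1) |

**Techniques.** There are three main ingredients.

- *A notion of degree adapted to the measure (Lemmas 3.1 and 3.2).* We expand functions in the eigenfunctions of the diffusion attached to the moment map of $\rho_f$. There are only $(\kappa d)^{O(K)}$ eigenvalues below $K$. We show that two potentials that agree below $K=\widetilde O(\sqrt{\kappa d}/\epsilon)$ have $\epsilon$-close quantum samples. The scale $\sqrt{\kappa d}$ arises as the largest Frobenius norm of a positive semidefinite matrix with trace $d$ and operator norm $\kappa$.
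- *Covering by descent (Lemma 3.3).* The eigenfunctions depend on the unknown measure, so there is no fixed basis in which to truncate. Instead, we decrease the relative entropy to the target through moves taken from short lists.
- *A convex potential that hides a lattice (Lemma 4.2).* We build an $n$-dimensional potential that diverts a fraction $\Omega(\kappa/n)$ of its momentum distribution to the nonzero points of a hidden lattice. With $d/n$ blocks and $n\approx\sqrt{\kappa d}$, some block is diverted. Finding such a point classically takes $2^{\Omega(n)}$ queries.

**Open questions.**

- Our exponents differ by a polylogarithmic factor. Is the cost of one momentum sample $2^{\Theta(\sqrt d)}$ at constant $\kappa$?
- The upper bounds count samples and queries. Can the running time be made comparable?

## 2 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants. The notation $\widetilde O$ hides powers of $\log(\kappa ds/\epsilon)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\rho_f)$. Total variation distance takes values in $[0,1]$. Hessian bounds for nonsmooth functions are understood almost everywhere.

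**Standard facts.** Caffarelli's contraction theorem [5] says that if $\nabla^2V\preceq aI$ and $\nabla^2W\succeq bI$, then the Brenier map from $\rho_V$ to $\rho_W$ is $\sqrt{a/b}$-Lipschitz. For $f\in\mathcal F_{d,\kappa}$, the measure $\rho_f$ is therefore a $1$-Lipschitz image of $\gamma$. It inherits Gaussian concentration for Lipschitz functions and the Poincaré inequality $\operatorname{Var}u\le\mathbb E|\nabla u|^2$. Integration by parts and concentration give
$$\mathbb E|x|^2\le d,\qquad \mathbb E|\nabla f|^2\le\kappa d,\qquad \big\||x|\big\|_p\le C\sqrt{dp}\quad(p\ge 2).\tag{2.1}$$

We also use two algorithmic facts.

- One can sample from $\rho_f$ to total variation error $\xi$ with $\operatorname{poly}(\kappa,d,\log(1/\xi))$ classical queries [9].
- If a family of densities has an $\epsilon$-net $\mathcal N$ in Hellinger distance, then $O(\epsilon^{-2}\log(|\mathcal N|/\xi))$ samples suffice to learn any member to error $O(\epsilon)$ with probability $1-\xi$ (Le Cam and Birgé [3]).

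## 3 Classical Algorithm for Learning Log-Concave Quantum Samples

The algorithm selects a hypothesis from a net, so the problem is to construct a small net. Let $\mathcal F^\infty$ be the convex set of smooth members of $\mathcal F_{d,\kappa}$. In the three lemmas below, $2\le\kappa\le d$ and $0<\epsilon\le1$. We fix a reference potential $f\in\mathcal F^\infty$, take expectations under $\rho_f$, and put $\bar x=\mathbb Ex$ and $z=x-\bar x$.

**Lemma 3.1 (Few low eigenvalues).** *There is a smooth matrix field $\tau$ with $\kappa^{-1}I\preceq\tau\preceq I$ such that*
$$Lu=\operatorname{tr}(\tau\nabla^2u)-z\cdot\nabla u$$
*is self-adjoint on $L^2(\rho_f)$, with $-\mathbb E[uLu]=\mathbb E\langle\tau\nabla u,\nabla u\rangle$. The spectrum of $-L$ is discrete, and at most $2(5\kappa d)^{2K}$ eigenvalues lie in $[0,K]$.*

We always use the field $\tau$ constructed in Appendix B. For a small constant $c_0$ and then a large constant $C_0$, set
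$$N=\frac{C_0d}{\epsilon},\qquad \ell=\log^2N,\qquad t=\frac{c_0\epsilon}{\ell\sqrt{\kappa d}},\qquad K=\frac{\ell}{t}.$$
Note that $t\le1/\kappa$ and $K\ge\kappa$. Let $\Pi$ be the spectral projection of $-L$ onto $[0,K]$. The *sketch* of a function $g$ is
$$S(g)=\big(\Pi(g-\mathbb Eg),\ \Pi(z\cdot\nabla g),\ \Pi\partial_1g,\dots,\Pi\partial_dg\big).$$
It is linear in $g$ and lies in a Euclidean space of dimension $D\le2(d+2)(5\kappa d)^{2K}$.

**Lemma 3.2 (Rigidity).** *If $f^*\in\mathcal F^\infty$ and $|S(f^*-f)|\le e^{-\ell}$, then $\|\psi_{f^*}-\psi_f\|\le\epsilon$.*

The lemma makes no prior assumption that the two measures overlap. When the sketch is not small, it identifies a direction of improvement.

**Lemma 3.3 (A short list of moves).** *There is a set $\mathcal M(f)\subset\mathcal F^\infty$ with $\log|\mathcal M(f)|\le CD(\ell+\log D)$ and the following property. If $f^*\in\mathcal F^\infty$ and $\|\psi_{f^*}-\psi_f\|>\epsilon$, then some $f'\in\mathcal M(f)$ satisfies*
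$$\mathrm{KL}(\rho_{f'}\|\rho_{f^*})\le \mathrm{KL}(\rho_f\|\rho_{f^*})-\tfrac14e^{-25\ell}.$$

Lemmas 3.2 and 3.3 are proved in Appendix C. They yield the net.

**Theorem 3.1 (Covering number).** *For $\kappa\ge2$ and $0<\epsilon\le1$, the set $\{\psi_f:f\in\mathcal F_{d,\kappa}\}$ has an $\epsilon$-net $\mathcal N$ with*
$$\log\log|\mathcal N|\le C\min\Big\{d\log\frac{C\kappa d}{\epsilon},\ \frac{\sqrt{\kappa d}}{\epsilon}\log^5\frac{C\kappa d}{\epsilon}\Big\}.$$

*Proof.* Every $\rho_f$ has mass at least $1-\epsilon^2/100$ on the ball of radius $R=10\sqrt d/\epsilon$. Two potentials that differ by at most $\epsilon/10$ on this ball therefore have $\epsilon$-close quantum samples. On the ball, $f$ is $\kappa R$-Lipschitz and bounded by $\kappa R^2$. Recording its rounded values on a grid of $(C\kappa d/\epsilon)^{O(d)}$ points gives the first bound. This implies the second when $\kappa>d$.

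Let $\kappa\le d$. By mollification it suffices to cover $\mathcal F^\infty$. Start from $f_0=\kappa|x|^2/2$, for which $\mathrm{KL}(\rho_{f_0}\|\rho_{f^*})\le\frac d2\log\kappa$ for every $f^*$. By Lemma 3.3, some sequence of at most $J=e^{26\ell}$ moves $f_{j+1}\in\mathcal M(f_j)$ ends within $\epsilon$ of $\psi_{f^*}$. Let $\mathcal N$ consist of the endpoints of all sequences of at most $J$ moves. Then $\log|\mathcal N|\le CJD(\ell+\log D)$. Hence $\log\log|\mathcal N|=O(\ell+K\log(\kappa d))$, which is the second bound. ∎

*Proof of the classical upper bounds in Theorems 1.1 and 1.2.* The learning bound follows from Theorem 3.1 and hypothesis selection. To simulate a measurement, generate classical samples and learn $\widetilde\psi\ge0$ to error $\delta/(3\sqrt s)$, with failure probability $\delta/3$ and total sampling error $\delta/3$. On success,
$$\|\widetilde\psi^{\otimes s}-\psi_f^{\otimes s}\|\le\sqrt s\,\|\widetilde\psi-\psi_f\|\le\delta/3.$$
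Now draw from the outcome distribution of the known state $\widetilde\psi^{\otimes s}$. ∎

## 4 Classical Lower Bound

The hard states are Gaussians multiplied by periodic functions. Their momentum distributions concentrate near the lattice of frequencies.

**Lemma 4.1 (Momentum peaks).** *Let $\Omega\subset\mathbb R^n$ be a lattice whose nonzero vectors are longer than $10\sqrt n$. Let $u(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x/2}$, where $0<\sum|c_\omega|^2<\infty$. Let $\nu$ be the momentum distribution of the unit vector proportional to $u\sqrt\gamma$. Then for every $\Omega'\subseteq\Omega$,*
$$\nu\big(\Omega'+B(0,5\sqrt n)\big)=\frac{\sum_{\omega\in \Omega'}|c_\omega|^2}{\sum_{\omega\in\Omega}|c_\omega|^2}+O(e^{-n}).$$

We need a perturbation that fluctuates as much as convexity permits and depends only on nearby randomness. Let $2\le k\le n/450$, $M=\lfloor n/(450k)\rfloor$ and $B=B(0,\sqrt n)\subset\mathbb R^n$. Put $\phi(x)=\frac12(n-|x|^2)_+$. Given locally finite sets $\Xi_1,\dots,\Xi_M\subset\mathbb R^n$, define
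$$H_j(x)=\max_{w\in\Xi_j}\phi(x-w),\qquad H=\frac1M\sum_{j=1}^MH_j,\qquad G(x)=\min_y\Big\{H(y)+\frac k2|x-y|^2\Big\},\tag{4.1}$$
where an empty maximum is zero.

**Lemma 4.2 (A local random perturbation).** *The function $G$ is $C^{1,1}$ and satisfies*
$$G\ge0,\qquad |\nabla G|\le\sqrt n,\qquad -2I\preceq\nabla^2G\preceq kI.$$
*The value $G(x)$ depends only on the points within distance $2\sqrt n$ of $x$. If the $\Xi_j$ are independent Poisson processes of intensity $1/\operatorname{vol}B$, then for every $x$,*
$$\Pr\big[G(x)\le40\ \text{ and }\ |\nabla G(x)|^2\ge ck\big]\ge0.01 .$$

Making the point sets periodic under a random lattice gives the hard instances.

**Proposition 4.1.** *Let $\kappa\ge2$ and $1/d\le\eta\le1$, and let $d$ be sufficiently large. Put $n=\lfloor c_1\min\{d,\sqrt{\kappa d/\eta}\}\rfloor$ for a small constant $c_1$. There is a random pair $(f,A)$, with $f\in\mathcal F_{d,\min\{\kappa,d\}}$ and $A\subset\mathbb R^d$, such that:*

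1. *with probability at least $0.004$, we have $\nu_f(A)\ge1-e^{-10\eta}$;*
2. *a classical algorithm making $Q$ queries to $f$ outputs a point of $A$ with probability at most $2d^2(Q+1)^22^{-n}$.*

These three statements are proved in Appendix D.

*Proof of the lower bounds in Theorems 1.1 and 1.2.* For sampling we may assume $s\le d$, since extra samples can be discarded without changing the claimed bound. Take $\eta=1/s$. With probability at least $0.004(1-e^{-10}-0.99)$, one of the algorithm's outputs lies in $A$. A uniformly chosen output therefore lies in $A$ with probability $\Omega(1/d)$. Since $n=\Omega(\sqrt d)$, item 2 forces $Q\ge2^{n/3}$.

For learning we may likewise assume $\epsilon^2\ge1/d$. Take $\eta=\epsilon^2\le1/9$, so that $1-e^{-10\eta}\ge4\epsilon^2$. If item 1 holds and $\|\widetilde\psi-\psi_f\|\le\epsilon$, then the momentum distribution of $\widetilde\psi$ gives $A$ mass at least $(2\epsilon-\epsilon)^2\ge1/d$. Drawing a point from it takes no queries, so again $Q\ge2^{n/3}$. Finally, a sample from $\rho_f$ can be simulated to error $2^{-n}$ with $\operatorname{poly}(d)$ queries. Hence $2^{n/4}$ samples do not suffice. ∎

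Replacing the random lattice by one arising from modular exponentiation gives Theorem 1.3, as shown in Appendix E.

## Appendix A Related Work

### A.1 Classical learning and log-concave geometry

Estimating a general log-concave density takes a number of samples exponential in $d$ [8, 14]. Polynomially many samples can suffice for the much weaker goal of squared Wasserstein error proportional to $d$ [30].

The closest precedent for Theorem 1.2 is due to Klivans, O'Donnell and Servedio [17]. They learn convex sets under a known Gaussian measure with $2^{\widetilde O(\sqrt d)}$ examples by low-degree approximation. For a fixed strongly log-concave measure, Milman [21] compares the Langevin spectrum with the Gaussian one, and [29] obtains polynomial approximation at the Gaussian rate. In our setting the measure is unknown and may be nearly singular with respect to every Gaussian.

Moment measures were developed in [7]. Their Riemannian geometry is due to Kolesnikov [18] and Klartag [16]. Fathi [11] identified $\tau$ as a Stein kernel and recorded Klartag's bound $\tau\preceq I$. Lemma 3.1 is a short consequence of these works and Wang's Harnack inequality [28]. The new steps in the upper bound are Lemmas 3.2 and 3.3.

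### A.2 Quantum computing

Work after [6] includes speedups from local structure [19] and a separation for Gibbs sampling over a different class of potentials [22]. On the classical side, position sampling at $\kappa=2$ now takes only $d^{o(1)}$ queries [23]. We know of no earlier superpolynomial classical lower bound for a measurement of a well-conditioned log-concave quantum sample.

The use of hidden periods, and the collision argument for classical hardness, come from Simon [27] and Shor [25]. Hidden lattices in $\mathbb R^n$ appear in [10], and Gaussian envelopes in Regev's factoring algorithm [24]. Fourier sampling of unrestricted Boolean functions is classically hard [1]. Fujii [12] showed that nonnegative ground states can yield quantum speedups when measured in other bases.

Planting a period in a very small perturbation of a Gaussian, as in Appendix E, is a direct adaptation of these ideas, but it loses a large power of the dimension. The optimal exponent comes from Lemma 4.2.

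## Appendix B Tools from Moment Measures

*Proof of Lemma 3.1.* We first construct the moment map. The set $\mathcal K=\kappa^{-1}\mathcal F_{d,\kappa}$ is convex and is compact under locally uniform convergence. For $\varphi\in\mathcal K$, let $T$ be the Brenier map from $\rho_\varphi$ to $\rho_f$. By Caffarelli's theorem, $T$ is $1$-Lipschitz and $T^{-1}$ is $\kappa$-Lipschitz. Hence $T=T(0)+\nabla\varphi'$ for some $\varphi'\in\mathcal K$.

The map $\varphi\mapsto\varphi'$ is continuous, by compactness and the uniqueness of Brenier maps. The Schauder–Tychonoff theorem gives a fixed point $\varphi$. Since $\nabla\varphi$ has mean zero under $\rho_\varphi$, we obtain
$$T=\bar x+\nabla\varphi,\qquad \kappa^{-1}I\preceq\nabla^2\varphi\preceq I .$$
The equation $\det\nabla^2\varphi\propto e^{f\circ T-\varphi}$, interior regularity [4] and Schauder estimates show that $\varphi$ is smooth.

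Define $\tau(T(y))=\nabla^2\varphi(y)$. For $V=(\nabla u)\circ T$ we have $(Lu)\circ T=\operatorname{div}V-\nabla\varphi\cdot V$. Integration by parts under $\rho_\varphi$ gives
$$-\mathbb E[vLu]=\mathbb E\langle\tau\nabla u,\nabla v\rangle.$$
Thus $L$ is the weighted Laplacian of $(\mathbb R^d,\tau^{-1},\rho_f)$. This manifold is complete because $I\preceq\tau^{-1}\preceq\kappa I$. So $L$ is essentially self-adjoint, and its domain contains every smooth $u$ with $u,Lu\in L^2$. Write $P_t=e^{tL}$.

The map $T$ is a measure-preserving isometry from $(\mathbb R^d,\nabla^2\varphi,\rho_\varphi)$ onto this manifold. Since $f$ is convex, Kolesnikov's theorem [18, Theorem 4.3] shows that the Bakry–Émery tensor is at least half the metric. Under this curvature bound, Wang's inequality [28] states that for all $r>0$,
$$(P_ru(x))^2\le P_r(u^2)(x')\exp\Big(\frac{\operatorname{dist}(x,x')^2}{2(e^r-1)}\Big).$$

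Take $r=\log(1+4\kappa d)$ and use $\operatorname{dist}(x,x')^2\le\kappa|x-x'|^2$. Divide by the exponential, integrate over $x'$, and apply Jensen's inequality. This gives
$$(P_ru(x))^2\le\|u\|_2^2\ \mathbb E_{x'}e^{|x-x'|^2/(8d)}.$$
Since $\rho_f$ is a $1$-Lipschitz image of $\gamma$,
$$\|P_r\|_{\mathrm{HS}}^2\le\mathbb E_{x,x'}e^{|x-x'|^2/(8d)}\le\Big(1-\frac1{2d}\Big)^{-d/2}\le2 .$$
So the spectrum is discrete and $\sum_je^{-2r\lambda_j}\le2$. At most $2e^{2rK}\le2(5\kappa d)^{2K}$ eigenvalues lie in $[0,K]$. ∎

We also need a standard consequence of the forward–backward martingale decomposition of Lyons and Zheng [20].

**Lemma B.1.** *For $p\ge2$ and smooth $u\in L^p$, we have $\|u-P_tu\|_p\le C\sqrt{pt}\,\big\||\nabla u|\big\|_p$.*

*Proof.* Let $X$ be the stationary diffusion generated by $L$. Apply Itô's formula to $X$ and to its time reversal on $[0,t]$, and subtract. The drift terms cancel, so $2(u(X_t)-u(X_0))$ is the difference of a forward and a backward martingale. Each has quadratic variation at most $2\int_0^t|\nabla u(X_r)|^2dr$. Apply the Burkholder–Davis–Gundy inequality, whose constant for continuous martingales is $O(\sqrt p)$, and condition on $X_0$. ∎

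## Appendix C Classical Algorithm for Learning Log-Concave Quantum Samples: Details

Write $\mathrm{poly}$ for $N^{O(1)}$. A quantity is *negligible* if it is at most $\mathrm{poly}\cdot e^{-c\ell}$. Taking $C_0$ large makes each negligible quantity below smaller than any required fixed power of $1/N$. An inequality holds *typically* if it fails on a set of negligible $\rho_f$-measure.

If $g$ is a difference of two members of $\mathcal F^\infty$, then
$$\|\nabla^2g\|\le\kappa,\qquad |\nabla g|\le\kappa|x|,\qquad |g|\le\kappa|x|^2.$$
By (2.1), the functions $g$, $|\nabla g|$, $z\cdot\nabla g$, $|z|^2|\nabla g|$ and $Lg$ all have $L^4$ norm at most $\mathrm{poly}$. We abbreviate $q_h=z\cdot\nabla h$.

### C.1 Proof of Lemma 3.2

Let $g=f^*-f$, and let $h$ denote either $f$ or $f^*$.

**Step 1: typically $|\nabla h|^2\le C\kappa d\ell$.** Splitting each $\partial_ig$ at the eigenvalue $K$ gives
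$$\mathbb E|\nabla g|^2\le|S(g)|^2+K^{-1}\mathbb E\|\nabla^2g\|_F^2\le1+\kappa^2d/K\le2\kappa d .$$
With (2.1), this gives $\mathbb E|\nabla h|^2\le6\kappa d$. The function $|\nabla h|$ is $\kappa$-Lipschitz and $\kappa\le\sqrt{\kappa d}$, so the claim follows from concentration.

**Step 2: typically $q_h\le Cd\ell$.** First take $h=f$, and let $a=1/(2d)$. Smoothness and the change of variables $x\mapsto x-az$ give
$$\mathbb E\exp\big(aq_f-\tfrac12\kappa a^2|z|^2\big)\le\mathbb E\,e^{f(x)-f(x-az)}=(1-a)^{-d}\le2 .$$
By Markov's inequality and concentration of $|z|$, typically $q_f\le2d\ell+|z|^2\le Cd\ell$.

It remains to bound $q_g=q_{f^*}-q_f$. We have $|\nabla q_g|\le\kappa(|x|+|z|)$. Lemma B.1 with $p=\ell$, together with (2.1) and $t\le1/\kappa$, gives
$$\|q_g-P_tq_g\|_\ell\le C\ell\kappa\sqrt{dt}\le Cd\ell .$$
Moreover, $\|P_tq_g\|_2\le|S(g)|+e^{-Kt}\|q_g\|_2$ is negligible. Markov's inequality applied to both terms shows that typically $|q_g|\le Cd\ell$.

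**Step 3: typically $|Lh|\le C\ell\sqrt{\kappa d}$.** Let $V=(\nabla h)\circ T$. Its Jacobian $\nabla V=\nabla^2h\,\tau$ has norm at most $\kappa$, eigenvalues in $[0,\kappa]$, and trace $Lh+q_h$. Here and below, functions of $x$ are evaluated at $x=T(y)$.

Take $a=\pm1/(2\sqrt{\kappa d})$. Since $|a|\kappa\le1/2$, the map $y\mapsto y+aV(y)$ is a diffeomorphism of $\mathbb R^d$. Therefore
$$\mathbb E_{y\sim\rho_\varphi}\exp\big(\varphi(y)-\varphi(y+aV)+\log\det(I+a\nabla V)\big)=1 .$$
Because $\nabla\varphi(y)=z$ and $\nabla^2\varphi\preceq I$,
$$\varphi(y)-\varphi(y+aV)\ge-aq_h-\tfrac12a^2|\nabla h|^2 .$$
For $\lambda\in[0,\kappa]$ we have $\log(1+a\lambda)\ge a\lambda-a^2\lambda^2\ge(a-\kappa a^2)\lambda$. Summing over the eigenvalues and combining these bounds gives
$$\mathbb E\exp\Big((a-\kappa a^2)Lh-a^2\big(\kappa q_h+\tfrac12|\nabla h|^2\big)\Big)\le1 .$$
By Markov's inequality and Steps 1 and 2, typically $(a-\kappa a^2)Lh\le C\ell$. The coefficient $a-\kappa a^2$ has the sign of $a$ and magnitude at least $|a|/2$. Using both signs proves the claim.

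**Step 4: typically $|g-\mathbb Eg|\le\epsilon/10$.** Put $g_0=g-\mathbb Eg$ and $\eta=\epsilon/10$. We have
$$g_0=P_tg_0-\int_0^tP_rLg\,dr .$$
The first term has $L^2$ norm at most $|S(g)|+e^{-Kt}\|g_0\|_2$, which is negligible. By Step 3 and the $L^4$ bound, $Lg$ is the sum of a function bounded by $C\ell\sqrt{\kappa d}$ and a function of negligible $L^2$ norm. The operators $P_r$ contract both $L^\infty$ and $L^2$. Hence $g_0$ is the sum of a function bounded by $Ct\ell\sqrt{\kappa d}=Cc_0\epsilon$ and a function of negligible $L^2$ norm. The constant $C$ does not depend on $c_0$, so a small $c_0$ proves the claim.

**Step 5: passing to $\rho^*=\rho_{f^*}$.** The exceptional set in Step 4 could still carry much of the mass of $\rho^*$. The Poincaré inequality for $\rho^*$ rules this out.

Write $\rho^*=e^{-g_0}\rho_f/W$, where $W=\mathbb Ee^{-g_0}$. Let $\chi$ be the function of $|g_0|$ that equals $1$ on $[0,\eta]$, equals $0$ on $[2\eta,\infty)$, and is linear in between. Then
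$$\rho^*(|g_0|\le\eta)\,\rho^*(|g_0|\ge2\eta)\le\operatorname{Var}_{\rho^*}\chi\le\frac{e^{2\eta}}{\eta^2W}\,\mathbb E\big[|\nabla g|^2\,\mathbf 1_{|g_0|>\eta}\big].$$
The last expectation is negligible by Step 4 and the Cauchy–Schwarz inequality. Step 4 also gives $\rho^*(|g_0|\le\eta)\ge1/(2W)$. The factors of $W$ cancel, so $\rho^*(|g_0|\ge2\eta)$ is negligible.

Thus $E=\{|g_0|<2\eta\}$ has all but negligible mass under both measures. From $W\rho^*(E)=\mathbb E[e^{-g_0}\mathbf 1_E]$ we get $|\log W|\le3\eta$. Hence $|\log(\psi_{f^*}/\psi_f)|\le5\eta/2$ on $E$, and
$$\|\psi_{f^*}-\psi_f\|\le e^{5\eta/2}-1+\sqrt{\rho_f(E^c)}+\sqrt{\rho^*(E^c)}\le\epsilon .\qquad∎$$

### C.2 Proof of Lemma 3.3

We first bound the sketch by the standard deviation. Let $g\in\mathcal F^\infty-f$ and $\sigma^2=\operatorname{Var}g$. Since $\tau\succeq\kappa^{-1}I$,
$$\mathbb E|\nabla g|^2\le-\kappa\,\mathbb E[(g-\mathbb Eg)Lg]\le\mathrm{poly}\cdot\sigma .$$
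By the Cauchy–Schwarz inequality, $\mathbb Eq_g^2\le\big\||z|^2|\nabla g|\big\|_2\,\big\||\nabla g|\big\|_2\le\mathrm{poly}\cdot\sigma^{1/2}$. So $|S(g)|\le\mathrm{poly}\cdot\sigma^{1/4}$. With $\beta=e^{-5\ell}$, it follows that
$$|S(g)|\ge\tfrac12e^{-\ell}\quad\Longrightarrow\quad\sigma\ge\beta .\tag{C.1}$$

Partition the sketch space into half-open cubes of diameter $\frac12e^{-\ell}$. All sketches of members of $\mathcal F^\infty-f$ have norm at most $\mathrm{poly}$, so they meet at most $\exp(CD(\ell+\log D))$ cubes.

Consider one of these cubes at distance at least $\frac12e^{-\ell}$ from the origin. Let $\mathcal C$ be the set of $g\in\mathcal F^\infty-f$ whose sketch lies in it. In the Hilbert space $L^2(\rho_f)$ modulo constants, $\mathcal C$ is convex and bounded. By (C.1), it is at distance at least $\beta$ from zero. The point $w_0$ of its closure nearest to zero satisfies $\operatorname{Cov}(g,w_0)\ge\beta^2$ for all $g\in\mathcal C$. Choose $w\in\mathcal C$ close enough to $w_0$ that
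$$\operatorname{Cov}(g,w)\ge\beta^2/2\qquad\text{for all }g\in\mathcal C .$$
Put $f+\beta^3w$ into $\mathcal M(f)$. It belongs to $\mathcal F^\infty$ by convexity.

Now suppose that $\|\psi_{f^*}-\psi_f\|>\epsilon$, and let $g=f^*-f$. By Lemma 3.2, $|S(g)|>e^{-\ell}$, so $g$ lies in one of the sets $\mathcal C$. Take the corresponding $w$ and set $\Phi(\alpha)=\mathrm{KL}(\rho_{f+\alpha w}\|\rho_{f^*})$. Differentiation gives
$$\Phi'(\alpha)=-\operatorname{Cov}_{\rho_{f+\alpha w}}(g-\alpha w,\,w).$$
The second derivative is the sum of a variance and a third joint cumulant of functions bounded by $\kappa|x|^2$. Hence $|\Phi''|\le\mathrm{poly}$ on $[0,1]$, and
$$\Phi(\beta^3)\le\Phi(0)-\beta^5/2+\mathrm{poly}\cdot\beta^6\le\Phi(0)-\beta^5/4 .\qquad∎$$

## Appendix D Proof of the Classical Lower Bound

### D.1 Proof of Lemma 4.1

Normalize so that $\sum|c_\omega|^2=1$, and put $R=5\sqrt n$. The Fourier transform of $u\sqrt\gamma$ is $\sum_\omega c_\omega\sqrt\gamma(p-\omega)$. Write $\sqrt\gamma=\sum_{j\ge0}e_j$, where $e_j$ is the restriction to $jR\le|p|<(j+1)R$. Since $\mathbb E_\gamma e^{|p|^2/4}=2^{n/2}$, we have $\|e_j\|^2\le2^{n/2}e^{-25j^2n/4}$.

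The balls of radius $R$ around points of $\Omega$ are disjoint. Comparing volumes, at most $(j+2)^n$ lattice points lie within $(j+1)R$ of any given point. For $j\ge1$, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_\omega c_\omega e_j(\cdot-\omega)\Big\|^2\le(j+2)^n\|e_j\|^2\le e^{-4jn}.$$
The transform is therefore within $O(e^{-n})$ in norm of $\sum_\omega c_\omega e_0(\cdot-\omega)$. The terms of this sum are supported in the disjoint balls, and $\|e_0\|=1-O(e^{-n})$. The claim follows. ∎

### D.2 Proof of Lemma 4.2

**Regularity.** Each $H_j+\frac12|x|^2$ is a maximum of convex functions. So $H+\frac12|x|^2$ is convex. Also $0\le H\le n/2$, and $H$ is $\sqrt n$-Lipschitz. Hence $0\le G\le H$, and $G$ is $\sqrt n$-Lipschitz.

The function $G-\frac k2|x|^2$ is a minimum of affine functions, so it is concave. For $k\ge2$, the quadratic form $|x|^2+\frac k2|x-y|^2-\frac12|y|^2$ is nonnegative. Thus $G+|x|^2$ is a partial minimum of a jointly convex function, so it is convex. These two facts give $G\in C^{1,1}$ and the Hessian bounds.

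A minimizer $y$ in (4.1) satisfies $\frac k2|x-y|^2\le n/2$. Since $H(y)$ depends only on points within $\sqrt n$ of $y$, locality follows.

**The minimization lowers the value by a constant.** By stationarity, take $x=0$. For $w$ uniform in $B$, we can write $\phi(w)=\frac n2(1-\xi^{2/n})\le\log(1/\xi)$ with $\xi$ uniform in $[0,1]$. So $\phi(w)$ has mean $n/(n+2)$ and second moment at most $2$. The number of points of $\Xi_j$ in $B$ is Poisson with mean one, and $n\ge900$. Therefore
$$\mathbb EH(0)\ge(1-e^{-1})\frac n{n+2}>0.6,\qquad \mathbb EH(0)^2\le2 .$$

To bound $G(0)$, we move away from all nearby points at once. Let
$$y=-\frac3n\sum_{j=1}^M\ \sum_{w\in\Xi_j\cap B}w,\qquad\text{so that}\quad \mathbb E|y|^2\le\frac{9M}n\le\frac{0.02}k .$$
Bound the maximum in $H_j$ by a sum. The Mecke formula expresses an expected sum over a Poisson process as an integral over one added point, and gives
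$$\mathbb EH_j(y)\le\frac1{\operatorname{vol}B}\,\mathbb E\int\phi\Big(y-w-\frac3nw\,\mathbf 1_B(w)\Big)dw .$$

By a change of variables, the part $w\in B$ contributes at most $(1+3/n)^{-n}<0.06$. For $w\notin B$, put $w'=w-y$. The integrand vanishes unless $w'\in B$, and then $|w'+y|^2>n$ gives $\phi(w')\le|w'\cdot y|+\frac12|y|^2$. A uniform point of $B$ has covariance at most $I$, so this part contributes at most $\mathbb E|y|+\frac12\mathbb E|y|^2\le0.105$. Hence
$$\mathbb EG(0)\le\mathbb EH(y)+\tfrac k2\mathbb E|y|^2<0.2 .$$
The variable $H(0)-G(0)$ is nonnegative, with mean at least $0.4$ and second moment at most $2$. By the Paley–Zygmund inequality, it is at least $0.2$ with probability at least $0.02$.

**The gradient is large.** Let $w_j$ be the point of $\Xi_j\cap B$ nearest to the origin, or zero if there is none. Put $v=M^{-1}\sum_jw_j$. The $w_j$ are independent and centered, so $\mathbb E|v|^2\le n/M\le900k$. For every $y$,
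$$H(y)\ge H(0)+v\cdot y-\tfrac12|y|^2 .$$
Let $y^*$ be the minimizer in (4.1) at $x=0$. Then $\nabla G(0)=-ky^*$ and $G(0)\ge H(0)+v\cdot y^*$. Consequently
$$|\nabla G(0)|\,|v|\ge k\,(H(0)-G(0)).$$
By Markov's inequality, each of the events $G(0)>40$ and $|v|^2>180000k$ has probability at most $0.005$. So with probability at least $0.01$, neither occurs and $H(0)-G(0)\ge0.2$. On this event $|\nabla G(0)|^2\ge ck$. ∎

### D.3 Proof of Proposition 4.1

We use Siegel's mean value theorem [26]. For a Haar-random lattice of covolume $V$ in $\mathbb R^n$, $n\ge2$, the expected number of nonzero lattice points in a measurable set $E$ is $\operatorname{vol}(E)/V$. The dual of a Haar-random lattice is also Haar-random. A ball of radius $a\sqrt n$ has volume at most $(5a)^n$.

**Construction.** Put
$$k=\min\{\kappa,n/450\},\qquad m=\lfloor d/n\rfloor,\qquad r=\pi/1500.$$
Let $\Lambda$ be a Haar-random lattice of covolume $60^n$. Draw $M$ independent Poisson processes of intensity $1/\operatorname{vol}B$ on the torus $\mathbb R^n/\Lambda$, and lift them periodically. Let $G$ be given by (4.1), and define
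$$F(x)=\tfrac12|x|^2+\tfrac{r^2}8G(x/r),\qquad f(x)=\sum_{b=1}^mF(x^{(b)})+\tfrac12|x^{\rm rest}|^2 .$$
Here $x^{(1)},\dots,x^{(m)}$ are disjoint blocks of $n$ coordinates, and $x^{\rm rest}$ holds the remaining ones.

The Hessian of $f$ lies between $\frac34I$ and $(1+\frac k8)I$. The ratio of these bounds is at most $k$. If $x^\star$ is the minimizer of $f$, then $x\mapsto f(x^\star+\sqrt{4/3}\,x)-f(x^\star)$ belongs to $\mathcal F_{d,k}$. Translation does not change the momentum distribution, and dilation rescales it by a known factor. We may therefore work with $f$ itself, provided we tell the algorithm $x^\star$ and $f(x^\star)$.

Each block has quantum sample proportional to $U(x/r)\sqrt{\gamma(x)}$, where $U=e^{-r^2G/16}$. In the convention of Lemma 4.1, the frequency lattice is $\Omega=(4\pi/r)\Lambda^*$, which has covolume $100^n$. Let $A$ be the set of $p\in\mathbb R^d$ for which some block $p^{(b)}$ is within $5\sqrt n$ of $\Omega\setminus\{0\}$.

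**Proof of item 1.** By Siegel's theorem, with probability at least $1-2^{1-n}$, all nonzero vectors of $\Lambda$ are longer than $6\sqrt n$ and all nonzero vectors of $\Omega$ are longer than $10\sqrt n$. Fix such a lattice.

Every ball of radius $3\sqrt n$ embeds in the torus, so the probability bound of Lemma 4.2 holds at every point. The fraction of the torus on which $G\le40$ and $|\nabla G|^2\ge ck$ has expectation at least $0.01$. It is therefore at least $0.005$ with probability at least $0.005$. Assume that this happens, and write $\langle\cdot\rangle$ for the average over the torus.

Integration by parts gives $\langle\Delta G\rangle=0$ and
$$\big\langle(U-\langle U\rangle)\Delta G\big\rangle=\frac{r^2}{16}\big\langle U|\nabla G|^2\big\rangle\ge ck .$$
Each eigenvalue $\lambda\in[-2,k]$ of $\nabla^2G$ satisfies $\lambda^2\le2k+(k-2)\lambda$. By Parseval's identity,
$$\langle(\Delta G)^2\rangle=\langle\|\nabla^2G\|_F^2\rangle\le2kn .$$
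The Cauchy–Schwarz inequality now gives $\langle(U-\langle U\rangle)^2\rangle\ge ck/n$.

Since $0<U\le1$, the nonzero frequencies carry at least a fraction $ck/n$ of the squared Fourier coefficients of $U$. By Lemma 4.1, each block of the momentum lies within $5\sqrt n$ of $\Omega\setminus\{0\}$ with probability at least $c_2k/n$, for a universal constant $c_2$. The blocks are independent, so $\nu_f(A)\ge1-e^{-c_2km/n}$. Finally,
$$\frac{km}n\ge\min\Big\{\frac{\kappa d}{2n^2},\frac d{900n}\Big\}\ge\min\Big\{\frac\eta{2c_1^2},\frac1{900c_1}\Big\}\ge\frac{10\eta}{c_2}$$
when $c_1$ is small enough.

**Proof of item 2.** We strengthen the oracle. A query at $x$ reveals all Poisson points within $3\sqrt n$ of each center $x^{(b)}/r$. This determines $f$ near $x$. We also reveal the ball of radius $3\sqrt n$ about the origin. The minimizer $x_F$ of $F$ satisfies $|x_F/r|=|\nabla G(x_F/r)|/8\le\sqrt n/8$, so this ball determines $x^\star$ and $f(x^\star)$.

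There are at most $mQ+1$ centers $y_i$. Say that a *collision* occurs if $\Lambda\setminus\{0\}$ meets one of the balls $B(y_i-y_j,6\sqrt n)$, including those with $i=j$. Until a collision occurs, the union of the revealed balls embeds in the torus.

Compare this with an ideal experiment in which the answers come from nonperiodic Poisson processes on $\mathbb R^n$, independent of $\Lambda$. Until a collision, each newly revealed region contains fresh Poisson points of the same intensity in both experiments. The two experiments can therefore be coupled to agree unless the ideal one has a collision.

In the ideal experiment, the centers and the output are independent of $\Lambda$. By Siegel's theorem, a collision has probability at most $(mQ+1)^2(30/60)^n$. The output lies in $A$ with probability at most $m(25/100)^n$. The sum is at most $2d^2(Q+1)^22^{-n}$. ∎

## Appendix E Proof of Theorem 1.3

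It suffices to find the multiplicative order $r\ge2$ of a given unit $a$ modulo a large integer $N_0$ [25]. Put $n=2\lceil\log_2N_0\rceil+2$ and $v=(1,2,\dots,2^{n-1})$.

**The potential.** For a uniformly random bit string $w$, let $b(j)=(-1)^{\langle w,\ a^j\bmod N_0\rangle}$, where the residue is written in binary. The function $b$ is $r$-periodic, and its values at distinct residues modulo $r$ are uncorrelated. So the coefficients in $b(j')=\sum_{j=0}^{r-1}\widehat b(j)e^{2\pi ijj'/r}$ satisfy $\mathbb E|\widehat b(j)|^2=1/r$.

Let $\beta_0\colon\mathbb R\to[0,1]$ be a $C^2$ piecewise polynomial, supported in $[0,1]$ and equal to $1$ on $[\frac1{4n},1-\frac1{4n}]$, with $|\beta_0'|\le Cn$ and $|\beta_0''|\le Cn^2$. Put $\beta(y)=\prod_i\beta_0(y_i)$, so that $\int\beta^2\ge1/2$. With floors taken coordinatewise, define
$$u(x)=1+cn^{-5}\,b(v\cdot\lfloor nx\rfloor)\,\beta(nx-\lfloor nx\rfloor),\qquad F(x)=\tfrac12|x|^2-2\log u(x).$$
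We have $\|\nabla^2\beta\|\le Cn^3$ and $|\nabla\beta|^2\le Cn^3$. For small $c$, the Hessian of $F$ therefore lies between $\frac34I$ and $\frac32I$. Also $F(0)=0$ and $\nabla F(0)=0$, so a fixed dilation puts $F$ in $\mathcal F_{n,2}$. Both $F$ and $\nabla F$ can be evaluated in polynomial time without knowing $r$.

**Its momentum distribution.** The $j$th Fourier component of $b$ contributes to $u$ only frequencies in the coset $\Omega_j=4\pi n(\mathbb Z^n+jv/r)$. For $j\ne0$, their squared coefficients sum to $c^2n^{-10}|\widehat b(j)|^2\int\beta^2$.

For $j\neq0$, the distance from $j/r$ to the integers is at least $1/r$. Repeated doubling doubles this distance until it reaches $1/4$. Hence some coordinate of $jv/r$ is at distance at least $1/4$ from the integers. The cosets are therefore distinct, and their union is a lattice with minimum distance at least $\pi n>10\sqrt n$.

At least a fraction $1/n$ of the residues $j$ are coprime to $r$, and $|u|\le2$. By Lemma 4.1, with probability $\Omega(n^{-11})$ over $w$ and the measurement, the momentum $p$ lies within $5\sqrt n$ of some $\Omega_j$ with $\gcd(j,r)=1$.

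**Recovering the order.** In this event, even after $p$ is rounded to integers, $p/(4\pi n)$ gives every $2^ij/r$ modulo $1$ to within $1/16$. Following Kitaev [15], start from $i=n-1$ and repeatedly halve the current estimate, using the next coordinate to choose between the two preimages. This gives $j/r$ to within $2^{-n}\le1/(4N_0^2)$. Continued fractions then recover $r$.

Finally, let $f$ be the sum of $Cn^{11}$ such blocks with independent strings $w$. An exact momentum sample recovers $r$ from some block with probability at least $0.999$. A sample with total variation error $0.99$ does so with probability at least $0.009$. Repeat a constant number of times and output the least positive candidate $r'$ with $a^{r'}\equiv1\pmod{N_0}$. ∎
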